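# Sharpness of the Square-Root Law for Long-Step Interior Point Methods with Regular Barriers

Claude

*Autonomous unpublished manuscript*

Nesterov and Nemirovski proved that if a self-concordant barrier and its Legendre transformation are both regular, then a tangent step from an exact analytic center can have local length of order $\sqrt T$, where $T$ is the distance to the boundary of the primal-dual domain. We show that under this hypothesis no predictor of bounded order which stays in a fixed neighbourhood of the path can improve on the square root, even when $T$ is large along the whole path. For the standard barriers of linear, quadratic, semidefinite and geometric programming, in contrast, polynomial extrapolation along such a path makes steps of order $T^{1-\delta}$ for any $\delta>0$. We also show that the law fails at approximate centers unless the Newton decrement is $O(T^{-1/2})$. Finally, steps proportional to the least value of $T$ along the step need only logarithmically many Newton systems, if the iterates may leave the neighbourhood and certain projections determined by the barrier are available.

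**Key words:** Interior point methods, analytic centers, long steps, regular barriers, higher-order predictors, lower bounds

## 1 Introduction

Let a convex program be given as

$$\text{minimize } c^Tx \quad \text{s.t. } x\in G, \tag{1}$$

where $G$ is closed and convex with nonempty interior and the level sets are bounded. Given a $\vartheta$-self-concordant barrier $F$ for $G$, the method of analytic centers follows the minimizers of

$$F_t(x)=F(x)-\vartheta\ln(t-c^Tx) \tag{2}$$

as $t$ decreases to the optimal value. At each step a predictor supplies a forecast for a new value of $t$, and Newton's method corrects it. To keep the correction cheap, the forecast is required to be *$\bar\kappa$-good*, that is, to minimize $F_t$ within $\bar\kappa$. Steps of constant local length always meet this requirement. They reduce the gap by a factor $\varepsilon$ in $O(\sqrt\vartheta\ln(1/\varepsilon))$ steps.

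Longer steps need more than self-concordance. Nesterov and Todd (1997) obtained them for self-scaled barriers, and Güler (1997) extended the underlying Hessian estimates to hyperbolic barriers. Nesterov and Nemirovski (1998), cited below as [NN], used a different hypothesis: the barrier comes, by an affine substitution, from a function $\Psi$ such that both $\Psi$ and its Legendre transformation $\Psi_*$ are *$\alpha$-regular*. This is a bound on fourth derivatives along lines. The notion reappears in Nemirovski and Tunçel (2005) and Karimi and Tunçel (2020).

Proposition 4.2 of [NN] states that tangent steps of local length of order $\sqrt T$ from an exact center are then good. Here $T$ is the local distance to the boundary of $\operatorname{Dom}\Psi\times\operatorname{Dom}\Psi_*$ along the tangent. We call this the *square-root law*. If $T$ is of order $\sqrt\vartheta$ along the path, the law gives $O(\vartheta^{1/4}\ln(1/\varepsilon))$ steps.

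One might blame the square root on the use of tangents, and expect predictors of higher order, such as those of Monteiro, Adler and Resende (1990), to cover almost all of the distance $T$. We show that this is true for every example treated in [NN], and false under the hypothesis of [NN].

Sections 2 and 3 contain the preliminaries and the barriers used in our examples. The main result is Theorem 4.1. Its extreme case is a semidefinite program with 6-regular $\Psi$ and $\Psi_*$ on which $T\ge c\sqrt\vartheta$ along the entire path. Nevertheless, for fixed $\bar\kappa$ and $1\le\ln(1/\varepsilon)\le c\vartheta^{1/4}$, every piecewise polynomial curve of good forecasts of degree $p\ge1$ needs

$$\Omega\big(p^{-1}\vartheta^{1/4}\ln(1/\varepsilon)\big)$$

pieces, however its coefficients are computed. The general form of the theorem matches the square-root law in its dependence on both $T$ and $\bar\kappa$.

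The law is proved in [NN] at exact centers, with a remark that a small positive Newton decrement $\lambda$ requires only routine changes. Theorem 4.2 shows that the guaranteed step is of order $\min\{\sqrt T,1/\lambda\}$ and that the second term cannot be removed. Thus no fixed centering tolerance suffices.

Section 5 describes two ways past the square root. The first assumes a bound on the whole Taylor series of the Hessian, and gives steps of order $T^{1-\delta}$ by extrapolation. Section 6 verifies this assumption for the barriers of [NN]. The second keeps the hypothesis of [NN] and gives steps proportional to $T$. It abandons good forecasts and uses a projection whose cost we do not estimate. Both need $T$ to be large along the whole step, and neither improves the worst-case bound $O(\sqrt\vartheta\ln(1/\varepsilon))$.

Lower bounds for following a central path go back to Sonnevend, Stoer and Zhao (1991) and Todd and Ye (1996). We take from Allamigeon et al. (2018, 2022) the idea of counting the pieces of an arbitrary curve in a neighbourhood of the path. These works concern Linear Programming and do not prescribe $T$. By Theorem 5.1, a bound like ours is impossible for the logarithmic barrier. To our knowledge, regular pairs had not previously been separated from the standard barriers in this way.

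## 2 Regular barriers and long steps: preliminaries

The letters $c,C$ denote positive constants which may change from line to line. They are absolute unless a dependence is indicated.

### 2.1 Local norms and regularity

Let $\Psi$ be self-concordant (s.-c.) with nondegenerate Hessian, and let $\Psi_*(s)=\sup_u\{s^Tu-\Psi(u)\}$. For $u\in\operatorname{Dom}\Psi$ put

$$|h|_u=(h^T\Psi''(u)h)^{1/2},\qquad \|h\|_u=\inf\{1/\tau:\ \tau>0,\ u\pm\tau h\in\operatorname{Dom}\Psi\}.$$

The norm conjugate to $|\cdot|_u$ is $|\cdot|_u^*$. For $s=\Psi'(u)$, the seminorm $\|\cdot\|_s$ is defined in the same way from $\operatorname{Dom}\Psi_*$.

We use the following standard facts; see Nesterov and Nemirovski (1994), Chapter 2. The function $\Psi_*$ is s.-c., with $\Psi_*''(s)=\Psi''(u)^{-1}$. One has $\|h\|_u\le|h|_u$. If $r=|w|_u<1$, then

$$(1-r)^2\Psi''(u)\preceq\Psi''(u+w)\preceq(1-r)^{-2}\Psi''(u), \tag{3}$$

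$$r-\ln(1+r)\le\Psi(u+w)-\Psi(u)-w^T\Psi'(u)\le-r-\ln(1-r). \tag{4}$$

The left inequality in (4) holds whenever $u+w\in\operatorname{Dom}\Psi$. If $\Psi$ is a $\vartheta_*$-self-concordant barrier ($\vartheta_*$-s.-c.b.), then

$$|h^T\Psi'(u)|\le\vartheta_*\|h\|_u,\qquad |h|_u\le(1+3\vartheta_*)\|h\|_u. \tag{5}$$

Convexity of the domain alone gives, for $\|w\|_u<1$,

$$(1-\|w\|_u)\|h\|_{u+w}\le\|h\|_u\le(1+\|w\|_u)\|h\|_{u+w}. \tag{6}$$

**Definition 2.1** ([NN]). A $C^4$ s.-c. function $\Psi$ is *$\alpha$-regular*, $\alpha\ge1$, if for all $u,h$

$$|D^4\Psi(u)[h,h,h,h]|\le\alpha(\alpha+1)|h|_u^2\|h\|_u^2 .$$

Regularity is preserved by direct sums. For $M\ge1$, the function $-M\ln u$ and its Legendre transformation are 2-regular.

**Lemma 2.1** *Let $\Psi$ be $\alpha$-regular, let $0<\omega\le1/2$ and $\|w\|_u\le\omega$. Put $\psi(\tau)=|w|^2_{u+\tau w}$ and $k=2(\alpha+1)\omega$. Then for $0\le\tau\le1$:*

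(i) $|\psi''(\tau)|\le C(\alpha)\omega^2\psi(0)$;

(ii) *if $k\le1$, then $|\psi(\tau)-\psi(0)|\le5k\psi(0)$.*

**Proof.** By (6), $|\psi''|\le k^2\psi$ for $|\tau|\le1/(2\omega)$. Gronwall's inequality applied to the even part of $\psi$ gives

$$\psi(\tau)\le\psi(\tau)+\psi(-\tau)\le2\psi(0)\cosh k\tau,$$

which proves (i). For $|\tau|\le1/k$ it also gives $|\psi(\tau)-\psi(0)-\tau\psi'(0)|\le2k^2\tau^2\psi(0)$. Since $\psi(\pm1/k)\ge0$, we get $|\psi'(0)|\le3k\psi(0)$, and (ii) follows. ■

### 2.2 Surfaces of analytic centers and the square-root law

We work in the general setting of [NN]. Let $\Psi$ be a $\vartheta_*$-s.-c.b., and put

$$u=\sigma t+\pi x+b,\qquad F_t(x)=\Psi(u).$$

Here $t$ is a vector of parameters, and the domain of each $F_t$ is assumed bounded. The minimizers $x^*(t)$ form the *surface of analytic centers*. The path defined by (2) is a special case. A point $x$ is *$\bar\kappa$-good for $t$* if $F_t(x)-\min F_t\le\bar\kappa$.

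Fix $(t,x)$ and let $s=\Psi'(u)$. Put $d_x=F_t''(x)^{-1}F_t'(x)$, so that $\lambda=|\pi d_x|_u$ is the Newton decrement. A direction $h=\sigma\,\delta t+\pi\,\delta x$ is *tangent* if

$$\pi^T\Psi''(u)h=0. \tag{7}$$

Equivalently, $\delta x$ minimizes $|h|_u$ for the given $\delta t$. Set

$$\langle h\rangle_u=\max\{\|h\|_u,\ \|\Psi''(u)h\|_s\},\qquad T=|h|_u/\langle h\rangle_u\ge1 .$$

The quantity denoted by $T$ in [NN] is $\sqrt2$ times ours.

For $|h|_u=1$, the *tangent step of length $r$* leads to $u+w$ with $w=rh-\pi d_x$. The *Basic Test* of [NN] accepts this step if

$$\operatorname{gap}(w)=\Psi(u+w)+\Psi_*(s+\Psi''(u)w)-(u+w)^T(s+\Psi''(u)w)\le\bar\kappa .$$

Accepted forecasts are $\bar\kappa$-good ([NN], Proposition 3.1). If $\lambda\le1/8$ and $\bar\kappa=2$, every step with $0\le r\le1/2$ is accepted ([NN], Theorem 4.1).

The next statement is Proposition 4.2 of [NN], in the form we need.

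**Proposition 2.1** *Let $\Psi$ and $\Psi_*$ be $\alpha$-regular. If $\langle w\rangle_u\le1/2$, then*

$$\operatorname{gap}(w)\le C(\alpha)|w|_u^2\langle w\rangle_u^2. \tag{8}$$

*In particular, at an exact center all steps $0\le r\le c(\alpha)\min\{\bar\kappa^{1/4}\sqrt T,\,T\}$ are accepted.*

**Proof.** Let $\phi(\tau)=\Psi(u+\tau w)+\Psi_*(s+\tau\Psi''(u)w)$. Then

$$\operatorname{gap}(w)=\phi(1)-\phi(0)-\phi'(0)-\tfrac12\phi''(0).$$

Differentiating the identity $\Psi_*''(\Psi'(u))=\Psi''(u)^{-1}$ shows that $\phi'''(0)=0$. Now apply Lemma 2.1(i) to both terms of $\phi$. ■

## 3 Pivot barriers

For a positive definite matrix $X=LL^T$, with $L$ lower triangular, let $d_i(X)=L_{ii}^2$ be the $i$-th pivot. Given weights $\nu_i\ge1$, put

$$\Phi_\nu(X)=-\sum_i\nu_i\ln d_i(X).$$

Equal weights give a multiple of $-\ln\det X$. Such functions are classical in the theory of homogeneous cones; for their use as barriers see Güler and Tunçel (1998) and Chua (2006). We shall need weights which are large at both ends and small in the middle, so we prove the required properties for arbitrary weights.

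For nonsingular lower triangular $L$, the map $X\mapsto LXL^T$ preserves the cone and changes $\Phi_\nu$ by a constant. All local computations can therefore be made at $X=I$.

**Lemma 3.1** *The function $\Phi_\nu$ is a $(\sum_i\nu_i)$-s.-c.b. Both $\Phi_\nu$ and its Legendre transformation are 6-regular. At $X=I$,*

$$|H|_I^2=\sum_{i,j}\nu_{\max(i,j)}H_{ij}^2,\qquad \langle H\rangle_I=\max\{\|H\|_{\rm op},\|\widehat H\|_{\rm op}\},\qquad \widehat H_{ij}=\frac{\nu_{\max(i,j)}}{\sqrt{\nu_i\nu_j}}H_{ij}. \tag{9}$$

**Proof.** $1^0$. Fix $i$, and write the leading $i\times i$ block of $H$ as $\begin{pmatrix}H'&g\\g^T&\gamma\end{pmatrix}$. Then

$$f(\tau)=d_i(I+\tau H)=1+\gamma\tau-\tau^2g^T(I+\tau H')^{-1}g.$$

With $\omega=2g^Tg$, we have at $\tau=0$

$$f''=-\omega,\qquad |f'''|\le3\omega\|H'\|_{\rm op},\qquad |f''''|\le12\omega\|H'\|_{\rm op}^2 .$$

The derivatives of $\psi=-\ln f$ at zero are

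$$\psi''=\gamma^2+\omega,\qquad \psi'''=-f'''-3\gamma\omega-2\gamma^3,$$

$$\psi''''=-f''''+4\gamma f'''+3\omega^2+12\gamma^2\omega+6\gamma^4 .$$

Since $\Phi_\nu'(I)=-\operatorname{Diag}(\nu)$, the formula for $\psi''$ gives (9). If $\|H\|_{\rm op}\le1$, then $|\gamma|\le1$ and $\omega\le2$, so $|\psi''''|\le42\psi''$. Summing over $i$ gives the inequality of Definition 2.1 with $\alpha=6$.

$2^0$. We prove self-concordance by induction on the number of terms. Let $A^2$ be the second derivative of the sum of the first $i-1$ terms, so that $A\ge\|H'\|_{\rm op}$. Put $B=\sqrt{\nu_i}|\gamma|$ and $W=\nu_i\omega$, and normalize $A^2+B^2+W=1$. The third derivative of the sum of $i$ terms is at most

$$2A^3+3(A+B)W+2B^3=(A+B)\big(3-(A+B)^2\big)\le2$$

in absolute value. Moreover, $\Phi_\nu$ tends to infinity at the boundary and is logarithmically homogeneous of degree $\sum\nu_i$. Hence it is a barrier with that parameter.

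$3^0$. Let $S=UU^T\succ0$ with $U$ upper triangular. Then $\operatorname{tr}(SLL^T)=\|U^TL\|_F^2$. Maximization over the lower triangular matrix $U^TL$ gives

$$(\Phi_\nu)_*(-S)=-\sum_i\nu_i\ln U_{ii}^2+\text{const}.$$

This is a pivot barrier for the reversed order of indices, so it is 6-regular. ■

By (9), $\langle H\rangle_X\le|H|_X/\sqrt m$ if all weights are at least $m$. In that case $\Phi_\nu/m$ is also s.-c.

## 4 Main results on the length of steps

### 4.1 No predictor improves on the square root

**Theorem 4.1** *There are absolute constants $c_0,c,C>0$ with the following property. Let $0<T_0\le\sqrt\vartheta$ and $1\le\bar\kappa\le c_0T_0^2$, and put*

$$\ell=2\bar\kappa^{1/4}\sqrt{T_0/\vartheta}.$$

*There exist a semidefinite program (1) with optimal value 0 and a $\vartheta$-s.-c.b. for it such that (2) has the form of Section 2.2 with 6-regular $\Psi$ and $\Psi_*$, and the following hold.*

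(i) *$T\ge cT_0$ at every point of the path of analytic centers.*

(ii) *Let $1\le\ln(1/\varepsilon)\le1/\ell$. If the union of $N$ affine subspaces of dimension at most $p$ contains a $\bar\kappa$-good point for every $t\in[\varepsilon,1]$, then*

$$N(p+1)\ge c\,\ell^{-1}\ln(1/\varepsilon). \tag{10}$$

(iii) *Let $e^{-1/\ell}\le t''<t'\le1$. Suppose that an affine combination $\sum_k\mu_kx_k$ is $\bar\kappa$-good for $t''$, where each $x_k$ is $\bar\kappa$-good for some $t\ge t'$. Then*

$$\sum_k|\mu_k|\ge c\,\ell^{-1}\min\{1,\ln(t'/t'')\}.$$

(iv) *For $\ln(1/\varepsilon)\ge1$, at most $C\ell^{-1}\ln(1/\varepsilon)$ accepted tangent steps from exact centers reduce $t$ from 1 to $\varepsilon$.*

A polynomial curve of degree $p$ lies in an affine subspace of dimension at most $p$. Thus (ii) covers all such predictors, in any parameterization, provided that their intermediate forecasts are good. By (iv), the bound is attained. Statement (iii) requires only the final forecast to be good. It shows that extrapolation with bounded coefficient sum $\sum|\mu_k|$ cannot do better either.

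The idea is as follows. In the direction joining the first and the last index of a pivot barrier, both boundaries are far away. Motion in this direction nevertheless changes the Hessian quickly in the entries with a middle index. We arrange that different entries become soft one after another, and the path makes an excursion in each of them.

**Proof.** $1^0$. *The program.* Put

$$M=\vartheta/4,\qquad E=\sqrt{\bar\kappa},\qquad m=ET_0,\qquad \eta=E/\sqrt m,\qquad n=\lfloor\ell^{-2}\rfloor .$$

Then $\ell=\sqrt{m/M}\le2\eta$ and $\eta^4\le c_0$. We choose $c_0$ last, so that $\eta$ and $\ell$ are below all the absolute thresholds that appear. In particular, $1\le m\le M$. Let

$$a(t)=\sqrt{t/11},\qquad t_j=e^{-2j\ell},\qquad a_j=a(t_j).$$

The variables are $x=(y,a,v)\in\mathbf R\times\mathbf R\times\mathbf R^n$. The problem is to minimize $y$ subject to

$$a\ge0,\qquad X=\begin{pmatrix}1&v^T&a\\v&I&z\\a&z^T&y\end{pmatrix}\succeq0,\qquad\text{where } z_j=a_j\Big(v_j+\frac E{\sqrt M}\Big).$$

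Feasibility implies $y\ge a^2$ and $v^Tv\le1$, so the level sets are bounded. The point $y=a=0$, $v_j=-E/\sqrt M$ is feasible because $nE^2/M\le\eta^2<1$. Hence the optimal value is 0.

Take $\nu=(M,m,\dots,m,M)$ and

$$u=(t-y,\,a,\,X),\qquad \Psi(u)=-\vartheta\ln(t-y)-M\ln a+\Phi_\nu(X).$$

The last two terms form a barrier with parameter $3M+nm\le\vartheta$. By Lemma 3.1, $\Psi$ and $\Psi_*$ are 6-regular.

$2^0$. *Location of the good points.* Put $d=y-a^2$ and $q=z-av$. Computing the pivots gives $F_t=Mf_t+R$, where

$$f_t(y,a)=-4\ln(t-y)-\ln a-\ln d,$$

$$R=-m\ln(1-v^Tv)-M\ln\big(1-q^T(I-vv^T)^{-1}q/d\big).$$

The function $f_t$ is s.-c. Its minimizer has $a=a(t)$, $d=2a(t)^2$ and $t-y=8t/11$.

Introduce

$$\zeta_j=\frac{\sqrt m\,v_j}E,\qquad \xi_j=\frac{a_j-a}{\ell a_j},$$

$$Q=m\,v^Tv+\frac Md\,q^Tq=E^2\sum_{j=1}^n\Big[\zeta_j^2+\frac{a_j^2}d(1+\xi_j\zeta_j)^2\Big]. \tag{11}$$

We always have $R\ge Q$. If $(y,a)\in\operatorname{Dom}f_t$ and $Q\le m/4$, then the point is strictly feasible and $R\le2Q$.

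At the minimizer of $f_t$,

$$\min_vQ=E^2\sum_j\big(2a^2/a_j^2+\xi_j^2\big)^{-1}.$$

The numbers $k_j=\ell^{-1}\ln(a/a_j)$ form an arithmetic progression with difference 1. The $j$-th term of the sum is at most $C/(1+k_j^2)$ if $|k_j|\ell\le1$, and at most $4\ell^2$ otherwise. Since $n\ell^2\le1$, we get $\min_vQ\le CE^2\le m/4$.

Consequently $\min F_t\le M\min f_t+CE^2$. Every $\bar\kappa$-good point, for every $t>0$, therefore satisfies

$$Q\le AE^2,\qquad f_t-\min f_t\le AE^2/M=A\eta^2\ell^2, \tag{12}$$

with an absolute constant $A\ge1$. By (4), the pair $(y,a)$ is within distance $C\eta\ell$ of the minimizer of $f_t$, in the local norm of $f_t$. Each of $-\ln a$, $-\ln d$ and $-\ln(t-y)$ is a 1-s.-c.b., so its derivative is bounded by that norm. Using (3), we obtain

$$\Big|\ln\frac a{a(t)}\Big|\le\frac\ell2,\qquad d\le3\min\{a^2,a(t)^2\},\qquad t-y\ge\frac t2. \tag{13}$$

$3^0$. *Proof of (i).* Let $u$ be an exact center. Let $\bar u$ be obtained from $u$ by replacing the entries $v$ and $z$ of $X$ by zeros. Write $s=\Psi'(u)$ and $\bar s=\Psi'(\bar u)$. In this step $|\cdot|$ and $|\cdot|^*$ are taken at $\bar u$.

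The Cholesky factor of the matrix part of $\bar u$ is

$$\begin{pmatrix}1&0&0\\0&I&0\\a&0&\sqrt d\end{pmatrix}. \tag{14}$$

Hence (9) gives $|u-\bar u|^2=2Q\le2A\eta^2m$. Since $\Psi/m$ is s.-c., (3) yields

$$\pm\big(\Psi''(u)-\Psi''(\bar u)\big)\preceq C\eta\,\Psi''(\bar u),\qquad |s-\bar s|^*\le C\eta\sqrt m. \tag{15}$$

All weights are at least $m$, so for all $w$ and $g$,

$$\|w\|_{\bar u}\le|w|/\sqrt m,\qquad \|g\|_{\bar s}\le|g|^*/\sqrt m. \tag{16}$$

It follows from (6) that $\|\cdot\|_u\le2\|\cdot\|_{\bar u}$ and $\|\cdot\|_s\le2\|\cdot\|_{\bar s}$.

Write a tangent direction at $u$ as $h=h_1+h_2$, where $h_1$ comes from the increments of $t,y,a$ and $h_2$ from the increment of $v$. The matrix part of $h_1$ is supported on the four corner entries, and that of $h_2$ on the entries occupied by $v$ and $z$. Congruence by the inverse of (14) preserves both patterns. By (9), $h_1$ and $h_2$ are orthogonal with respect to $\Psi''(\bar u)$. Both corner weights equal $M$ and the scalar weights are at least $M$, so (9) also gives

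$$\langle h_1\rangle_{\bar u}\le|h_1|/\sqrt M\le|h|/\sqrt M. \tag{17}$$

Since $h_2$ lies in the range of $\pi$, (7) implies $h_2^T\Psi''(u)h=0$. Therefore

$$|h_2|^2=h_2^T\big(\Psi''(\bar u)-\Psi''(u)\big)h\le C\eta|h_2||h|.$$

Together with (15), this gives

$$|h-h_1|\le C\eta|h|,\qquad |\Psi''(u)h-\Psi''(\bar u)h_1|^*\le C\eta|h|.$$

By (16) and (17),

$$\langle h\rangle_u\le C\Big(\frac1{\sqrt M}+\frac\eta{\sqrt m}\Big)|h|\le\frac C{T_0}|h|_u,$$

because $\eta/\sqrt m=1/T_0$ and $T_0\le2\sqrt M$. This proves (i).

$4^0$. *Every good point makes an excursion.* Let $D=\lceil12A\rceil$. We claim that if $D\le i\le n$ and $t\in[t_{i+1},t_i]$, then every point which is good for $t$ satisfies

$$\sum_j\zeta_j^2\le A,\qquad |\zeta_j|\ge\frac1{4D}\ \text{ for some } j\in\{i-D+1,\dots,i\}. \tag{18}$$

The first inequality follows from (11) and (12). For the $D$ indices listed, (13) gives $d\le3a_j^2$ and $|\xi_j|\le2D$. By (11) and (12), one of them has $(1+\xi_j\zeta_j)^2\le3A/D\le1/4$. Then $|\xi_j\zeta_j|\ge1/2$, which proves (18).

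$5^0$. *Proof of (ii).* Consider the indices $i=D,2D,\dots$ with $t_i\ge\varepsilon$. They do not exceed $n$, and there are at least $\ln(1/\varepsilon)/(4D\ell)$ of them. For each, choose a point good for $t_i$ in one of the $N$ subspaces, and an index $j(i)$ as in (18). The indices $j(i)$ are distinct.

The vectors $\zeta$ coming from one affine subspace span a linear subspace of $\mathbf R^n$ of dimension at most $p+1$. Let $P$ be the orthogonal projector onto it. For every $i$ assigned to this subspace, (18) gives $P_{j(i)j(i)}\ge1/(16D^2A)$. Since $\operatorname{tr}P\le p+1$, at most $16D^2A(p+1)$ indices are assigned to it. This proves (10).

$6^0$. *Proof of (iii).* Let $\Theta=\ln(t'/t'')$. Since $\sum|\mu_k|\ge1$, we may assume $\Theta\ge8D\ell$. Then (18) applies at $t''$. It gives an index $j$ with $a_j\le a(t'')e^{D\ell}$ for which the combination has $|\zeta_j|\ge1/(4D)$.

At each $x_k$, (13) gives $a_j/a\le e^{-\Theta/4}$, while (11)–(13) give $|\xi_j\zeta_j|\le1+\sqrt{3A}\,a/a_j$. Thus at each $x_k$,

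$$|\zeta_j|\le\frac{C\ell}{1-a_j/a}\le\frac{C\ell}{\min\{1,\Theta\}}.$$

As $\zeta_j$ is linear in $x$, (iii) follows.

$7^0$. *Proof of (iv).* By (i) and Proposition 2.1, steps of length $r=c\bar\kappa^{1/4}\sqrt{T_0}$ are accepted. A tangent direction minimizes the local norm for the given $\delta t$, so $|h|_u\le\sqrt\vartheta\,|\delta t|/(t-y)$. By (13), each step decreases $t$ by at least $rt/(2\sqrt\vartheta)\ge c\ell t$. ■

### 4.2 Approximate centers

The method of [NN] stops each correction once $\lambda\le\kappa$, for a fixed $\kappa\le1/8$. We now determine which steps are guaranteed from such points.

**Theorem 4.2** *Let $\bar\kappa=2$ and $0<\lambda\le1/8$.*

(i) *If $\Psi$ and $\Psi_*$ are $\alpha$-regular, then at a point with Newton decrement $\lambda$ all tangent steps $0\le r\le c(\alpha)\min\{\sqrt T,1/\lambda\}$ are accepted.*

(ii) *For every $M\ge1$ there is a one-parameter surface with $\vartheta_*=2M+1$ and 6-regular $\Psi,\Psi_*$, and a point with Newton decrement $\lambda$ and $T=\sqrt{2M}$, from which no tangent step of length $r\ge4/\lambda$ gives a 2-good forecast.*

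**Proof.** (i) We may assume $r\ge1/2$. Then $|w|_u\le2r$ and $\langle w\rangle_u\le r/T+\lambda\le1/2$. By (8), $\operatorname{gap}(w)\le C(\alpha)(r^2/T+r\lambda)^2$. This is at most 2 when $c(\alpha)$ is small.

(ii) Define $\mu>0$ by $\lambda=\mu/\sqrt{2+\mu^2}$, so that $\mu^2\le2/63$. Take $\Psi=\Phi_{(M,1,M)}$ and

$$u=\begin{pmatrix}1&x&t\\x&1+\mu x&0\\t&0&1\end{pmatrix}.$$

With $g(x)=1+\mu x-x^2$,

$$F_t(x)=-\ln g(x)-M\ln\Big(1-t^2-\frac{t^2x^2}{g(x)}\Big).$$

At $(t,x)=(0,0)$ we have $F_t'=-\mu$ and $F_t''=2+\mu^2$, so the decrement is $\lambda$. The tangent direction has $\delta x=0$, and (9) gives $T=\sqrt{2M}$.

The step of length $r$ leads to $|t|=r/\sqrt{2M}$ and $x_1=\mu/(2+\mu^2)$. Suppose this point is feasible. Since $g\le1+\mu^2/4$,

$$F_t(x_1)-F_t(0)\ge\frac{Mt^2x_1^2}{g(x_1)}-\ln g(x_1)\ge\frac{r^2\lambda^2}5-\frac1{100}.$$

The right-hand side exceeds 2 for $r\ge4/\lambda$. ■

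In (ii) the forecast itself is bad, so a sharper test would not help. The square-root law is therefore guaranteed at approximate centers only when $\lambda=O(T^{-1/2})$. By quadratic convergence, this accuracy costs $O(\ln\ln(T+3))$ further Newton iterations.

## 5 How to make longer steps

### 5.1 A stronger assumption on the barrier

**Definition 5.1** A barrier $\Psi$ is *$\beta$-analytic*, $\beta\ge1$, if at every $u$

$$\Psi''(u+w)=\Psi''(u)+\sum_{j\ge1}A_j(w)\qquad\text{whenever }\beta\|w\|_u<1,$$

where $A_j$ is a homogeneous matrix polynomial of degree $j$ with

$$\pm A_j(w)\preceq(\beta\|w\|_u)^j\,\Psi''(u).$$

**Theorem 5.1** *Let $\Psi$ be $\beta$-analytic, let $q\ge1$ be an integer, and put $p=q^{q-1}$. Let $t(\tau)$ be affine on $[-1,1]$, and let $u(\tau)$ be the corresponding arc of exact centers. Suppose that, for some $T_0\ge1$,*

$$\|\dot u\|_u\le|\dot u|_u/T_0\ \text{ on the arc},\qquad \Lambda=\int_{-1}^1|\dot u|_u\,d\tau\le c(q,\beta)\,T_0^{q/(q+1)}.$$

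*Then the polynomial of degree at most $p$ which interpolates $x^*(t(\tau))$ at $\tau=0,-1/p,\dots,-1$ is 1-good for $t(\tau)$ at every $\tau\in[-1,1]$.*

The first assumption holds whenever $T\ge T_0$ on the arc. The Legendre transformation is not used.

**Proof.** In this proof, constants depend on $q$ and $\beta$, and unmarked norms are taken at $u(0)$. Put $H=\Psi''(u(0))$, $w(\tau)=u(\tau)-u(0)$ and $\delta=\Lambda/T_0$. We can make $\delta$ as small as needed by the choice of $c(q,\beta)$.

$1^0$. As long as $\beta\|w\|\le1/4$, both local norms at $u(\tau)$ are within a factor 2 of those at $u(0)$. By continuity, $\|w\|\le2\delta$ and $|w|\le2\Lambda$ on the whole arc.

Define

$$\mathcal N(w)=\Psi'(u(0)+w)-\Psi'(u(0))-Hw=\sum_{j\ge1}\frac{A_j(w)w}{j+1}.$$

Let $\mathcal N_q$ be the sum of the terms with $j<q$. It is a polynomial of degree at most $q$. For $\|w\|,\|w'\|\le C\delta$, Definition 5.1 gives

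$$|\mathcal N(w)-\mathcal N(w')|^*\le C\delta|w-w'|,\qquad |\mathcal N(w)-\mathcal N_q(w)|^*\le C\delta^q|w|. \tag{19}$$

The equation $\pi^T\Psi'(u(\tau))=0$ can be written as

$$w(\tau)=\tau\dot u(0)-\mathcal P\mathcal N(w(\tau)),\qquad \mathcal P=\pi(\pi^TH\pi)^{-1}\pi^T, \tag{20}$$

and $|\mathcal Pg|\le|g|^*$ for all $g$.

$2^0$. Let $I_k$ denote interpolation at $0,-1/k,\dots,-1$, and put $e_k=\max_{[-1,1]}|w-I_kw|$. For $k\le p$, the operator $I_k$ increases the maximum of any seminorm by at most a constant factor. Thus $\|I_kw\|\le C\delta$ and $|I_kw|\le C\Lambda$. For the same reason, $e_k$ is at most a constant times the error of any polynomial approximation of degree $k$.

By (19) and (20), $e_1\le C\delta\Lambda$. Next, $\tau\dot u(0)-\mathcal P\mathcal N_q(I_kw)$ is a polynomial of degree at most $qk$. Comparing it with (20) gives

$$e_{qk}\le C(\delta e_k+\delta^q\Lambda)\qquad(qk\le p).$$

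After $q-1$ applications,

$$e_p\le C\delta^q\Lambda=C\Lambda^{q+1}/T_0^q\le1/4.$$

Interpolation reproduces the affine function $t(\tau)$. The forecast is therefore within local distance $1/2$ of the center for the same value of $t$, and (4) shows that it is 1-good. ■

### 5.2 Giving up good forecasts

Theorem 4.1 concerns methods whose forecasts are good, and some such restriction is necessary. Newton's method is known to converge linearly when its steps are confined to a region where the Hessian is stable; see Cohen et al. (2017) and Karimireddy, Stich and Jaggi (2018). Regularity controls the Hessian along a segment only in the direction of that segment. We show that having this control on both sides is enough for unconstrained Newton systems followed by a projection.

Let $\Psi,\Psi_*$ be $\alpha$-regular, and put $\delta=1/(400(\alpha+1))$. Given a center $u_0$ with $s_0=\Psi'(u_0)$, define the closed set

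$$\Gamma=\{(u,s):\ s=\Psi'(u),\ \|u-u_0\|_{u_0}\le\delta,\ \|s-s_0\|_{s_0}\le\delta\}.$$

It depends only on $\Psi$ and $u_0$. For a target value $t$, start at $(u_0,s_0)$ and repeat two operations.

1. Given $(u,s)\in\Gamma$, solve the Newton system
$$\hat u\in\sigma t+b+\operatorname{Im}\pi,\qquad \pi^T\hat s=0,\qquad \hat s-s=\Psi''(u)(\hat u-u).$$
2. Replace $(u,s)$ by a point of $\Gamma$ nearest to $(\hat u,\hat s)$ in the norm $\big(|\cdot|_u^2+(|\cdot|_u^*)^2\big)^{1/2}$.

**Theorem 5.2** *Suppose that $u_0$ is joined to the center for $t$ by an arc of the surface on which $T\ge T_0$ and whose local length is at most $\delta T_0/2$. Then after $O(\ln(2\vartheta_*))$ repetitions, $\hat u$ is strictly feasible and has Newton decrement at most $1/8$.*

**Proof.** Let $(u^*,s^*)$ be the target center and its gradient. Integrating along the arc with the help of (6) shows that $(u^*,s^*)\in\Gamma$. For $(u,s)\in\Gamma$ put

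$$\mathcal D=(u^*-u)^T(s^*-s),\qquad g=s^*-s-\Psi''(u)(u^*-u).$$

Both $\|u^*-u\|_u$ and $\|s^*-s\|_s$ are at most $4\delta$. Apply Lemma 2.1(ii) to $\Psi$ on $[u,u^*]$ and to $\Psi_*$ on $[s,s^*]$. This gives

$$\mathcal D\ge0.9\,|u^*-u|_u^2,\qquad \mathcal D\ge0.9\,(|s^*-s|_u^*)^2.$$

Hence

$$(|g|_u^*)^2=|u^*-u|_u^2+(|s^*-s|_u^*)^2-2\mathcal D\le\mathcal D/4.$$

We have $\Psi''(u)(\hat u-u^*)-(\hat s-s^*)=g$ and $(\hat u-u^*)^T(\hat s-s^*)=0$. So $(\hat u,\hat s)$ is at distance $|g|_u^*$ from $(u^*,s^*)$, and the next iterate is at distance at most $2|g|_u^*$. Its value of $\mathcal D$ is therefore at most $2(|g|_u^*)^2\le\mathcal D/2$.

Initially $\mathcal D\le\vartheta_*$, by (5) and (6). Once $\mathcal D\le10^{-2}$, (3) gives $|\hat u-u^*|_{u^*}\le0.06$, and the decrement at $\hat u$ is at most $0.06/0.94^2<1/8$. ■

The set $\Gamma$ need not be convex. The theorem counts Newton systems and projections, and gives no bound on the cost of a projection.

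## 6 Application examples

We verify that all the barriers listed in Section 6 of [NN] are $\beta$-analytic with one absolute constant $\beta$. The property is preserved by direct sums and by multiplication by constants $\ge1$. It suffices to treat three building blocks.

1. *Linear and matrix inequalities.* For $-\ln\det$, it is enough to compute at the identity. There
$$A_j(W)[V,V]=(-1)^j\sum_{i=0}^j\operatorname{tr}(W^iVW^{j-i}V).$$
This is at most $(j+1)\|W\|_{\rm op}^j\|V\|_F^2$ in absolute value, so $\beta=2$ works. The scalar logarithm is a special case.

2. *The second-order cone.* By homogeneity, take $u=(1,0,\dots,0)$. Then
$$\Psi(u+w)=-\ln\Big((1+w_0)^2-\sum_{i\ge1}w_i^2\Big),\qquad |w|_u^2=2\sum_{i\ge0}w_i^2.$$

3. *The epigraph of the exponential.* Let $\Psi(y,x)=-\ln(\ln y-x)-\ln y$. Put $d=\ln y-x$, $a=w_y/y$ and $b=(a-w_x)/d$. Then
$$\Psi(u+w)-\Psi(u)=-\ln(1+a)-\ln\Big(1+b+\frac{\ln(1+a)-a}d\Big),$$
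and $|w|_u^2=a^2+b^2+a^2/d$.

In cases 2 and 3, the function $\Psi(u+w)-\Psi(u)$ is holomorphic and bounded by an absolute constant on the complex ball $|w|_u\le1/4$. Cauchy's estimates give $\pm A_j(w)\preceq(C|w|_u)^j\Psi''(u)$ for $j\ge1$. Both barriers have parameter 2, so $|w|_u\le7\|w\|_u$ by (5). This proves the claim.

Now consider a path (2) on which $T\ge c\sqrt\vartheta$. The part of it that reduces the gap by a factor $\varepsilon\le1/e$ has local length $O(\sqrt\vartheta\ln(1/\varepsilon))$. For the barriers above, Theorem 5.1 covers this part by

$$C(q)\,\vartheta^{1/(2q+2)}\ln(1/\varepsilon)$$

polynomial arcs of good forecasts, of degree depending only on $q$. For the regular pair of Theorem 4.1, in the range of $\varepsilon$ stated there, the exponent remains $1/4$ for every fixed degree.

## References

Allamigeon, X., P. Benchimol, S. Gaubert, M. Joswig (2018). Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2** 140–178.

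Allamigeon, X., D. Dadush, G. Loho, B. Natura, L. A. Végh (2022). Interior point methods are not worse than Simplex. arXiv:2206.08810.

Chua, C. B. (2006). A new notion of weighted centers for semidefinite programming. *SIAM J. Optim.* **16** 1092–1109.

Cohen, M. B., A. Mądry, D. Tsipras, A. Vladu (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. *Proc. 58th IEEE FOCS*.

Güler, O. (1997). Hyperbolic polynomials and interior point methods for convex programming. *Math. Oper. Res.* **22** 350–377.

Güler, O., L. Tunçel (1998). Characterization of the barrier parameter of homogeneous convex cones. *Math. Progr.* **81** 55–76.

Karimi, M., L. Tunçel (2020). Primal-dual interior-point methods for domain-driven formulations. *Math. Oper. Res.* **45** 591–621.

Karimireddy, S. P., S. U. Stich, M. Jaggi (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

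Monteiro, R. D. C., I. Adler, M. G. C. Resende (1990). A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.* **15** 191–214.

Nemirovski, A., L. Tunçel (2005). "Cone-free" primal-dual path-following and potential-reduction polynomial time interior-point methods. *Math. Progr.* **102** 261–294.

Nesterov, Yu., A. Nemirovski (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

[NN] Nesterov, Yu., A. Nemirovski (1998). Multi-parameter surfaces of analytic centers and long-step surface-following interior point methods. *Math. Oper. Res.* **23** 1–38.

Nesterov, Yu., M. J. Todd (1997). Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.* **22** 1–42.

Sonnevend, G., J. Stoer, G. Zhao (1991). On the complexity of following the central path of linear programs by linear extrapolation II. *Math. Progr.* **52** 527–553.

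Todd, M. J., Y. Ye (1996). A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* **62** 233–252.
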